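# Balanced Importance Sketching of Influence Dynamics Below the $\epsilon^{-2}$ Size Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** An influence sketch summarizes an $n$-node network so that the influence of a seed set, given later, can be estimated within relative error $\epsilon$. The known sketches for the independent cascade model, including SKIS and SKIM, grow as $\epsilon^{-2}$. The best general bound is $\tilde O(n/\epsilon^2)$ bits.

We lower this exponent. Let $\kappa$ be the larger of 1 and the average weighted degree, so that every weighted cascade network has $\kappa=1$. Our sketch takes $\tilde O(n\kappa^{3/4}/\epsilon^{3/2})$ bits, with no assumption on the topology. It takes $\tilde O(n\sqrt{\kappa L}/\epsilon)$ bits if influenced nodes are reached within $L$ rounds on average. We also prove that $\Omega(n\sqrt\kappa/\epsilon)$ bits are necessary, even for one-round cascades. This determines the optimal size, up to logarithmic factors, whenever $L$ is polylogarithmic. Construction and queries take polynomial time.

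## I. Introduction

Viral marketing and the study of rumors in online social networks repeatedly ask how many users a given group will eventually influence [2]. When the network is too large to keep, one keeps a sketch and answers such questions from it. The main design question is how the size of the sketch depends on the accuracy of its answers.

Nguyen, Nguyen, Phan and Dinh [1] improved this trade-off with SKIS, which samples only reverse cascades that leave their source. Let $\Gamma$ be the expected number of nodes with a live incoming edge. Their main guarantee is that
$$\Big(\frac{2\Gamma}{n}+\frac{2\epsilon}{3}\Big)\frac{n}{I(S)}\,\epsilon^{-2}\ln\frac2\delta$$
samples give an $(\epsilon,\delta)$-estimate of the influence $I(S)$. For constant $\delta$, a sketch that serves every seed set thus needs $O(\Gamma/\epsilon^2+n/\epsilon)$ samples, each a set of nodes. The SKIM sketch of Cohen et al. [4] takes $\tilde O(n/\epsilon^2)$ bits in total, which is the best general bound we know of. Both have the Monte Carlo rate: halving the error quadruples the size.

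In this paper, we obtain a faster rate by sampling edges instead of cascades. One sample forms a sparse network. A second sample, balanced against the statistics of reverse cascades, cancels the first-order error of that network. Our contributions are as follows.

- We give an unbiased estimator that yields a sketch of $\tilde O(n\kappa^{3/4}/\epsilon^{3/2})$ bits. Every weighted cascade network therefore has a sketch of $\tilde O(n/\epsilon^{3/2})$ bits.
- We reduce the size to $\tilde O(n\sqrt{\kappa L}/\epsilon)$ for seed sets whose cascades have mean depth at most $L$.
- We prove an $\Omega(n\sqrt\kappa/\epsilon)$ lower bound for sketches of any form. For polylogarithmic depth and up to logarithmic factors, our sketch is optimal for $\kappa\le\epsilon^{-2}$, and SKIM is optimal for larger $\kappa$.

These results concern space. Our construction and queries are polynomial but much slower than those of SKIS. For unbounded depth, a gap remains between the exponents $1$ and $3/2$.

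**Related work.** Reverse influence sampling is due to Borgs et al. [3]. Recent work makes influence maximization nearly linear-time for every budget [5], [6], but does not address the size of an oracle. Our guarantee, like those of [1], [4], holds for each fixed query. Answering all queries simultaneously requires $\Omega(n^2)$ bits in general [7]. Sparsifiers for uncertain graphs have been designed to preserve expected degrees and cuts [8].

The closest analogues are cut sketches. Andoni et al. [9] obtained size $\tilde\Theta(n/\epsilon)$ for undirected cuts, and $\tilde\Theta(n\sqrt\beta/\epsilon)$ is known for $\beta$-balanced digraphs [10], [11]. Our lower bound adapts the dense bipartite blocks used in that literature. Discrepancy has been used for spectral sketches [12] and kernel coresets [13]. The quantities sketched there are linear in the weights, whereas influence is a polynomial of high degree.

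We use several known ideas. The sampler combines the Gram–Schmidt walk [14], bit-by-bit rounding [15], and the appended unit vectors of [16]. The estimator is a one-step correction in the sense of statistics [17]. The analysis uses the entropy proof of the level-one inequality [18] and orthogonality along decision trees [19], [20]. The main new step is Lemma 2, which decomposes the gradient of the influence using vectors that do not depend on the seed set.

**Organization.** Section II fixes the model. Section III builds the sketch, and Section IV analyzes its oracle. Section V gives the lower bound, and Section VI concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Independent Cascade Model

A network is a simple digraph $\mathcal G=(V,E,w)$ with $n\ge2$ nodes, $m$ edges and weights $w_e\in(0,1]$. In a *sample graph*, each edge $e$ is live with probability $w_e$, independently, and is dead otherwise. Write $S\leadsto t$ if a live path, possibly of length zero, leads from $S$ to $t$. The influence of a nonempty seed set is
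$$I(S)=\sum_t\Pr[S\leadsto t]\ \ge 1 .$$
We write $I_x(S)$ for the influence under other weights $x$. It is multilinear in $x$, and $\partial_e$ denotes the derivative in the weight of $e$. When $S$ is fixed, we abbreviate $I=I(S)$.

The *mean depth* of $S$ is
$$L(S)=1+\frac1{I(S)}\,\mathbb E\sum_{t:\,S\leadsto t}\operatorname{dist}(S,t),$$
where distance is measured in the sample graph and equals the activation round of $t$.

In the *weighted cascade* model, $w_{(u,v)}$ is the reciprocal of the in-degree of $v$, so $\sum_ew_e\le n$.

**Table I: Notation**

| Notation | Description |
|---|---|
| $\kappa$ | $\max\{1,\frac1n\sum_e w_e\}$, which is at most $n$ |
| $\ell$ | $1+\ln n$ |
| $\tilde O$ | hides powers of $\log(n/\epsilon)$ |
| $p_u$ | $\Pr[S\leadsto u]$ |
| $\Delta_e$ | $I(\{u,v\})-I(u)$, for $e=(u,v)$ |
| $G_e$ | $(1-w_e)\,\partial_eI(S)$ |

### B. Influence Sketching Problem

**Definition 1.** An $(\epsilon,\delta)$-*sketch* is a random bit string computed from $\mathcal G$, together with a query algorithm that has no other access to $\mathcal G$. For each fixed nonempty $S$, the answer must lie in $(1\pm\epsilon)I(S)$ with probability at least $1-\delta$.

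### C. Reverse Searches

A reverse search from a source $t$ starts with $R=\{t\}$. While some unread edge $(u,v)$ has $v\in R$ and $u\notin R$, it reads the first such edge in a fixed order, and adds $u$ to $R$ if the edge is live. At the end, $R$ is the set of nodes that reach $t$.

A *run* is a source together with a sample graph. Let $\nu$ be the measure on runs that gives each source mass 1 and draws the sample graph from $\mathcal G$. Thus $\nu$ has total mass $n$, and $I(S)=\nu(S\leadsto t)$. All integrals are with respect to $\nu$.

For $0\le i\le m$, let $\mathcal F_i$ record the source and the first $i$ readings, or all readings if there are fewer. Let $Q_e$ be the event that $e$ is read. On $Q_e$, let $\tau_e$ be the number of readings before $e$. For a fixed $S$, define the martingales
$$M_i=\Pr[S\leadsto t\mid\mathcal F_i],\qquad D^u_i=\Pr[S\leadsto u,\ S\not\leadsto t\mid\mathcal F_i].$$
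For $e=(u,v)$, write $M_e=M_{\tau_e}$ and $D_e=D^u_{\tau_e}$. Ratios $0/0$ are read as 0.

**Lemma 1.** *For every seed set $S$, node $u$ and edge $e=(u,v)$:*

(a) $p_uI(u)\le I$, $\quad 0\le D_i^u\le p_u$, $\quad$ *and* $\int(p_u-D^u_m)\le I$.

(b) $\Delta_e\le\nu(Q_e)$, *and* $\sum_{f\text{ out of }u}w_f\,\nu(Q_f)\le I(u)$.

(c) $G_e=\int_{Q_e}D_e\le p_u\Delta_e$.

(d) $\sum_f w_f\,\partial_fI(S)\le L(S)\,I$.

(e) $\displaystyle\sum_f w_f\int_{Q_f}\frac{D_f^2}{M_f+D_f}\le2I\ln n$.

## III. Balanced Importance Sketching

The construction assigns each edge an importance and a feature vector, and then draws a sample that balances the features.

**Edge Importance.** The *load* of a reading of $e=(u,v)$ is the total weight of the edges out of $u$ read so far, including $e$. For $\pi$ an integer power of two, the *block* $B=(u,\pi)$ consists of the readings out of $u$ with load in $(\pi/2,\pi]$.

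Let $Q_{e,B}$ be the event that $e$ is read in $B$. Put $H_B=\bigcup_eQ_{e,B}$ and $N_B=\nu(H_B)$. The readings of one run in $B$ weigh at most $\pi$, so
$$\sum_ew_e\,\nu(Q_{e,B})\le\pi N_B.\tag{1}$$
Call $B$ *retained* if $\pi N_B\ge n^{-2}$. This forces $n^{-3}\le\pi<2n$, so only $O(\ell)$ values of $\pi$ occur. For $e=(u,v)$ and retained $B$, define
$$q_{e,B}=\frac{\nu(Q_{e,B})}{\pi N_B},\qquad \rho_e=1+\kappa\Big(\frac{\Delta_e}{I(u)}+\sum_{B\text{ retained}}q_{e,B}\Big),\qquad \sigma_e=\frac{w_e}{\rho_e}.$$
We call $\rho_e$ the *importance* of $e$. By (1) and Lemma 1(a)–(c),
$$\sum_ew_e\rho_e=O(n\kappa\ell),\qquad G_e\le\rho_eI/\kappa.\tag{2}$$

**Feature Vectors.** For $0\le i,k\le m$, fix vectors $\mathbf a_i,\mathbf c_k$ of squared norm $O(\ell)$ with
$$\langle\mathbf a_i,\mathbf c_k\rangle=\mathbf 1[i\le k].$$
To obtain them, index the coordinates by dyadic intervals. Let $\mathbf a_i$ mark the intervals containing $i$, and let $\mathbf c_k$ mark a partition of $\{0,\dots,k\}$ into $O(\ell)$ dyadic intervals.

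The feature vector $b_e$ is the direct sum, over retained blocks, of
$$b_{e,B}=\Big(q_{e,B},\ \frac{\mathbf 1_{Q_{e,B}}\,\mathbf a_{\tau_e}}{\sqrt{\pi N_B}}\Big).$$
The second component is a vector-valued function of the run, with the $L^2(\nu)$ inner product. Since $\|b_{e,B}\|^2=q_{e,B}^2+O(\ell)q_{e,B}$ and $\sum_Bq_{e,B}\le\rho_e/\kappa$,
$$\|b_e\|^2=O(\ell\rho_e^2/\kappa).\tag{3}$$

These vectors do not depend on $S$, yet they capture the gradient of every seed set.

**Lemma 2.** *Fix $S$ and $\lambda\ge1$. Each of the following is satisfied by some vector $\psi$ and numbers $\alpha_e$ with $G_e=\langle b_e,\psi\rangle+\alpha_e$ for all $e$:*

(a) $\|\psi\|^2=O(\ell L(S))\,I^2$ *and* $\sum_e\sigma_e\alpha_e^2=O\big(\frac{\ell}{n\kappa}\big)I^2$.

(b) $\|\psi\|^2=O(\ell^3\lambda)\,I^2$ *and* $\sum_e\sigma_e\alpha_e^2=O\big(\frac{\ell^3}{\sqrt\lambda}+\frac{\ell}{n\kappa}\big)I^2$.

**Sampling Algorithm.** The next sampler has the variance of independent sampling on the remainder $\alpha$. On the feature part, its variance does not grow with the number of edges.

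**Lemma 3.** *Let $r_e\in[0,1]$, and let $v_e$ be vectors of norm at most $\beta$. There are random variables $Z_e\in\{0,1\}$ with $\mathbb EZ_e=r_e$ such that, for all $\alpha$ and $\psi$,*
$$\operatorname{Var}\sum_eZ_e\big(\alpha_e+\langle v_e,\psi\rangle\big)=O\Big(\sum_er_e\alpha_e^2+\beta^2\|\psi\|^2\Big).$$

> **Algorithm 1: Balanced importance sketch**
>
> **Input:** a network $\mathcal G$ and a parameter $0<\eta\le1/2$.
>
> 1. Put $s_e=\eta/\rho_e$. Call $e$ *light* if $w_e<s_e$.
> 2. For every other edge, set $x_e=y_e=w_e$.
> 3. For each light edge independently, set $x_e=s_e$ with probability $w_e/s_e$, and $x_e=0$ otherwise.
> 4. Independently of Step 3, apply Lemma 3 to the light edges with $r_e=w_e/s_e$ and $v_e=s_eb_e/(1-w_e)$. Set $y_e=s_eZ_e$.
> 5. **Return** the nonzero entries of $x$ and $y$.

The feature vectors are not stored.

## IV. Influence Oracle via the Balanced Sketch

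Given $S$, the oracle evaluates
$$\hat I(S)=I_x(S)+\sum_e(y_e-x_e)\,\partial_eI_x(S).\tag{4}$$
This expression depends only on the stored entries.

**Variance Reduction Analysis.** The correction in (4) replaces the first-order error of $x$ with that of $y$, which Lemmas 2 and 3 control. We bound all higher-order terms at once by comparison with a much coarser independent sample.

**Lemma 4.** *Let $\eta_0=c\,\ell^{-3}$, where $c>0$ is a small absolute constant, and let $E_0=\{e:w_e\le\eta_0/(2\rho_e)\}$. Form $z$ from $w$ by rounding each $e\in E_0$ to $\{0,\eta_0/\rho_e\}$, independently and without bias. Then*
$$\operatorname{Var}I_z(S)=O\big(\min\{1,L(S)/\kappa\}\big)\,I^2.$$

**Theorem 1.** *Let $1/n\le\eta\le\eta_0/4$. Algorithm 1 stores $O(n\kappa\ell/\eta)$ entries in expectation. For every nonempty $S$, we have $\mathbb E\hat I(S)=I(S)$ and*
$$\frac{\operatorname{Var}\hat I(S)}{I(S)^2}=O(\ell^6)\cdot\min\Big\{\frac{\eta^2L(S)}{\kappa},\ \ \eta^2+\frac{\eta^{4/3}}{\kappa^{1/3}}\Big\}.$$

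For a weighted cascade network with $K$ stored entries, the relative standard deviation is
$$\tilde O\big(\min\{\sqrt{L(S)}\,n/K,\ (n/K)^{2/3}\}\big).$$
The bounds of SKIS and SKIM that hold uniformly over seed sets are of order $\sqrt{n/K}$.

**Sufficient Size of the Sketch.**

**Theorem 2.** *Let $0<\epsilon,\delta<1$ and $\kappa\le\epsilon^{-2}$.*

(a) *Every network has an $(\epsilon,\delta)$-sketch of $\tilde O(n\kappa^{3/4}\epsilon^{-3/2})\log\frac2\delta$ bits.*

(b) *For any $L\ge1$, every network has a sketch of $\tilde O(n\sqrt{\kappa L}\,\epsilon^{-1})\log\frac2\delta$ bits that gives the $(\epsilon,\delta)$ guarantee for each $S$ with $L(S)\le L$.*

*Construction and queries take time polynomial in $n$, $1/\epsilon$ and $\log(2/\delta)$.*

For $\kappa>\epsilon^{-2}$, both size bounds already follow from SKIM [4, Section 3.2 and Theorem 5.1].

As an example, suppose that the incoming weights of each node sum to at most a constant $\mu<1$. A live path of length $k$ then ends at a given node with probability at most $\mu^k$. Hence $L(S)\le1+k+n^2\mu^k$ for every $k$, which gives $L(S)=O(\ell)$. Part (b) then serves every seed set with $\tilde O(n/\epsilon)$ bits.

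## V. Lower Bound on the Sketch Size

**Theorem 3.** *There is an absolute constant $\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$, $1\le\kappa_0\le\epsilon^{-2}$ and $n\ge\sqrt{\kappa_0}/\epsilon$. Every $(\epsilon,1/3)$-sketch for $n$-node networks with $\kappa\le\kappa_0$ needs $\Omega(n\sqrt{\kappa_0}/\epsilon)$ bits in the worst case. This holds even if all cascades end after one round. For $\kappa_0=1$, it holds for weighted cascade networks.*

Consider the networks with $\kappa\le\kappa_0$ and polylogarithmic mean depth. By Theorem 2(b), Theorem 3 and SKIM, their optimal sketch size for $\epsilon\le\epsilon_0$ is
$$\tilde\Theta\Big(\min\Big\{\frac{n\sqrt{\kappa_0}}{\epsilon},\ \frac n{\epsilon^2}\Big\}\Big),$$
provided that this minimum is at most $n^2$.

## VI. Conclusion

Influence sketches need not pay the Monte Carlo rate. A balanced edge sample lowers the exponent of $1/\epsilon$ from $2$ to $3/2$ on all networks of bounded average weighted degree. It attains the optimal size when cascades are shallow. It remains open whether the factor $\sqrt L$ can be removed, and whether these sizes are compatible with the running times of SKIS.

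## Appendix

We often use optional stopping in the following form. If an event $A\subseteq Q_e$ is determined at time $\tau_e$, then $\int_AD_e=\int_AD^u_m$ and $\int_AM_e=\int_AM_m$.

An edge is *pivotal* if changing its state changes whether $S\leadsto t$. This event is independent of the state of that edge, and $\partial_eI(S)=\nu(e\text{ is pivotal})$.

### A. Proof of Lemma 1

(a) Increasing events of independent bits are positively correlated [21]. Hence $\Pr[S\leadsto t]\ge p_u\Pr[u\leadsto t]$, and summing over $t$ gives the first claim.

If the final set $R$ contains $u$ or meets $S$, then $D^u_m=0$. Otherwise, any live path from $S$ to $u$ avoids $R$, and all edges between nodes outside $R$ are unread. Therefore
$$D^u_m\le p_u\mathbf 1[u\notin R].\tag{5}$$
Taking conditional expectations gives $D_i^u\le p_u$. Finally,
$$\int(p_u-D^u_m)=\sum_t\Pr[S\leadsto u,\ S\leadsto t]\le I.$$

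(b) We have $\Delta_e=\nu(v\in R,\ u\notin R)$, and $e$ is read on this event. The quantity $w_f\nu(Q_f)$ is the mass of the runs in which $u$ joins $R$ through $f$. These events are disjoint, and $\nu(u\in R)=I(u)$.

(c) The edge $e$ is dead and pivotal exactly when $S\leadsto u$, $S\not\leadsto t$ and $v\in R$. The first two conditions force $u\notin R$, and then $v\in R$ is equivalent to $Q_e$. Thus
$$G_e=\int_{Q_e}D^u_m=\int_{\{v\in R\}}D^u_m.$$
Apply optional stopping to the first integral and (5) to the second.

(d) The sum is the integral of the number of live pivotal edges. Such edges exist only if $S\leadsto t$, and they lie on every live path from $S$ to $t$. There are at most $\operatorname{dist}(S,t)$ of them.

(e) If $f$ is read and found live, $M$ rises by $(1-w_f)\Pr[f\text{ is pivotal}\mid\mathcal F_{\tau_f}]$. By the characterization in (c), this equals $D_f$.

Let $\phi(a)=a\ln a$, so that $\phi''(a)=1/a$. Subtract the tangent of $\phi$ at $M_f$, which does not affect the expected increment. The live outcome then contributes at least $D_f^2/(2(M_f+D_f))$, and the dead outcome contributes a nonnegative amount. Summing over all readings, and using $M_m\in\{0,1\}$,
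$$\sum_fw_f\int_{Q_f}\frac{D_f^2}{2(M_f+D_f)}\le\int\big(\phi(M_m)-\phi(M_0)\big)=\sum_tp_t\ln\frac1{p_t}\le I\ln\frac nI.$$
The last step is Jensen's inequality. Since $I\ge1$, the claim follows. ∎

### B. Proof of Lemma 2

Write $G_e=\sum_BG_{e,B}$, where $G_{e,B}=\int_{Q_{e,B}}D_e$. We choose one component $\psi_B$ of $\psi$ for each retained block.

**Step 1: blocks that are not retained.** Let $\alpha_e^0$ be the sum of $G_{e,B}$ over these blocks. By (1), each of them satisfies $\sum_ew_eG_{e,B}\le\min\{n^{-2},\pi n\}$. Summing over nodes and over $\pi<2n$ gives $\sum_ew_e\alpha^0_e=O(\ell/n)$. By (2), $\alpha_e^0\le\rho_eI/\kappa$. Hence
$$\sum_e\sigma_e(\alpha_e^0)^2=O\Big(\frac{\ell I}{n\kappa}\Big).\tag{6}$$

**Step 2: an exact representation of one block.** Fix a retained block $B=(u,\pi)$. Write $N=N_B$ and $F=F_B=\int_{H_B}D^u_m$.

Let $\Lambda_u$ be the total weight of the edges out of $u$ read during the run. On $H_B$ we have $\Lambda_u>\pi/2$, so Lemma 1(b) gives $\pi N\le2I(u)$. With Lemma 1(a), this yields
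$$\pi F\le\pi Np_u\le2I,\qquad p_uN-F\le I.\tag{7}$$
Set
$$\psi_B=\Big(\pi F,\ \sqrt{\pi N}\,\mathbf 1_{H_B}\big(D^u_m-F/N\big)\mathbf c_m\Big).$$
Then
$$\langle b_{e,B},\psi_B\rangle=\nu(Q_{e,B})\frac FN+\int_{Q_{e,B}}\Big(D^u_m-\frac FN\Big)=G_{e,B}.$$
Since $0\le D^u_m\le p_u$, (7) gives
$$\int_{H_B}\Big(D^u_m-\frac FN\Big)^2\le p_uF-\frac{F^2}N\le\frac{FI}N.$$
Consequently,
$$\|\psi_B\|^2=O(\ell)\,\pi FI.\tag{8}$$

**Step 3: proof of (a).** Use Step 2 for every retained block. The powers of two below $2\Lambda_u$ sum to at most $4\Lambda_u$. By Lemma 1(c) and (d),
$$\sum_{B=(u,\pi)}\pi F_B\le4\sum_u\int\Lambda_uD^u_m=4\sum_ew_eG_e\le4L(S)I.$$
Together with (6) and (8), this proves (a).

**Step 4: a bound that does not involve the depth.** Fix $\pi$. Let $\Lambda_{u,\pi}\le\pi$ be the total weight of the readings out of $u$ whose load is at most $\pi$. Let $Q'_e$ be the event that $e$ is read with such a load. Summing over the edges out of $u$,
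$$X_u:=\sum_ew_e\int_{Q_e'}D_e=\int\Lambda_{u,\pi}D^u_m\ge\frac{\pi F_{(u,\pi)}}2,$$
$$\sum_ew_e\int_{Q'_e}M_e=\int\Lambda_{u,\pi}M_m\le\pi I.$$
Cauchy–Schwarz and Lemma 1(e) give $\sum_uX_u^2/(\pi I+X_u)\le2I\ln n$. The summand increases with $X_u$, so
$$\sum_u\frac{\pi F_{(u,\pi)}^2}{I+F_{(u,\pi)}}\le8I\ln n.\tag{9}$$

To prove (b), keep the exact representation for the retained blocks with $F>I$. By (8) and (9), their total squared norm over the $O(\ell)$ values of $\pi$ is $O(\ell^3)I^2$. Blocks with $F=0$ contribute nothing.

**Step 5: truncating the other blocks.** Suppose $0<F\le I$. By (7),
$$p_u\le2I/N.\tag{10}$$
On $H_B$, let $\tau_B$ be the time just before the first reading in $B$. Put $h=\lambda F/N$, and let $T$ be the first time $i\ge\tau_B$ with $D_i^u>h$. Set $T=\infty$ if there is no such time or if the run is outside $H_B$. Optional stopping gives
$$\nu(T<\infty)\le F/h=N/\lambda.\tag{11}$$

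On $H_B$, for $\tau_B\le i\le m$, define
$$Y_i=D^u_i\,\mathbf 1[i<T],\qquad Y_{m+1}=0,\qquad d_i=Y_i-\mathbb E[Y_{i+1}\mid\mathcal F_i].$$
Set $d_i=0$ elsewhere. From time $\tau_B$ on, $Y$ is a supermartingale with values in $[0,h]$. Hence $d_i\ge0$ and $Y_i=\mathbb E[\sum_{k\ge i}d_k\mid\mathcal F_i]$. In particular, $\int\sum_id_i=\int_{H_B}Y_{\tau_B}\le F$, and
$$\int\Big(\sum_id_i\Big)^2\le2\int\sum_id_i\sum_{k\ge i}d_k=2\int\sum_id_iY_i\le2hF.$$

Take $\psi_B=\big(0,\ \sqrt{\pi N}\sum_kd_k\mathbf c_k\big)$. Then $\|\psi_B\|^2=O(\ell)\lambda\pi F^2$. By (9), these squared norms sum to $O(\ell^3\lambda)I^2$, as required. Moreover,
$$\langle b_{e,B},\psi_B\rangle=\int_{Q_{e,B}}\sum_{k\ge\tau_e}d_k=\int_{Q_{e,B}}Y_{\tau_e}.$$
The part of $G_{e,B}$ that remains is therefore
$$\alpha_{e,B}=\int_{Q_{e,B}\cap\{T\le\tau_e\}}D_e.$$

Let $\theta$ be the power of two in $[\sqrt\lambda I/N,\ 2\sqrt\lambda I/N)$, and let $T_\theta$ be the first time at which $M_i>\theta$. Split $\alpha_{e,B}=\alpha'_{e,B}+\alpha''_{e,B}$ according to whether $\tau_e<T_\theta$ or $\tau_e\ge T_\theta$.

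**Step 6: the remainder before $T_\theta$.** Here $M_e+D_e\le\theta+p_u\le4\sqrt\lambda I/N$, by (10). Cauchy–Schwarz and (11) give
$$(\alpha'_{e,B})^2\le\frac{4I}{\sqrt\lambda}\int_{Q_{e,B}}\frac{D_e^2}{M_e+D_e}.$$
By Lemma 1(e),
$$\sum_{B,e}w_e(\alpha'_{e,B})^2\le\frac{8I^2\ln n}{\sqrt\lambda}.\tag{12}$$

**Step 7: the remainder from $T_\theta$ on.** Condition on a history up to $T_\theta<\infty$, and let $R'$ be the current set of the reverse search. For an unread edge $e$, let $G_e^*$ be the conditional probability that it is dead and pivotal. For an edge already read, put $G^*_e=0$. We claim that
$$\sum_{e=(u,v)}\frac{w_e(G_e^*)^2}{p_u}\le M_{T_\theta}.\tag{13}$$

If $S$ meets $R'$, the left side is zero. Otherwise, search forward from $S$, inspecting the unread edges out of each reached node outside $R'$. Nodes of $R'$ are not expanded. This search determines $f=\mathbf 1[S\leadsto t]$. It inspects $e=(u,v)$ with probability at most $p_u$, because all edges between nodes outside $R'$ are still unconditioned.

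For unread $e$, put
$$\xi_e=\mathbf 1[e\text{ is inspected}]\,\big(\mathbf 1[e\text{ is live}]-w_e\big).$$
These variables are orthogonal, since of two inspected edges the later one has conditional mean zero. Also $\mathbb E\xi_e^2\le p_uw_e$. The variable $f\cdot\mathbf 1[e\text{ is not inspected}]$ does not depend on the state of $e$, so
$$\mathbb E[f\xi_e]=\mathbb E\big[f\,(\mathbf 1[e\text{ is live}]-w_e)\big]=w_eG_e^*.$$
Bessel's inequality and $\mathbb Ef^2=M_{T_\theta}$ now prove (13).

We have $\alpha''_{e,B}\le\int_{T_\theta<\infty}G_e^*$. Optional stopping gives $\int_{T_\theta<\infty}M_{T_\theta}\le I$ and $\nu(T_\theta<\infty)\le I/\theta$.

Consider the truncated blocks with one given pair $(\pi,\theta)$. Their nodes $u$ are distinct and satisfy $p_u\le2\theta/\sqrt\lambda$, by (10). For these blocks, Cauchy–Schwarz and (13) give
$$\sum_{B,e}w_e(\alpha''_{e,B})^2\le\frac I\theta\cdot\frac{2\theta}{\sqrt\lambda}\cdot I=\frac{2I^2}{\sqrt\lambda}.\tag{14}$$
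We always have $\theta\ge1/n$, and $T_\theta=\infty$ when $\theta\ge1$. Thus only $O(\ell^2)$ pairs contribute.

Finally, $\alpha_e=\alpha_e^0+\sum_B(\alpha'_{e,B}+\alpha''_{e,B})$, where the sum has $O(\ell)$ nonzero terms. Since $\sigma_e\le w_e$, the bounds (6), (12) and (14), with one more use of Cauchy–Schwarz, prove (b). ∎

### C. Proof of Lemma 3

We use the following consequence of [14, Theorem 1.3]. Given vectors $u_e$ of norm at most 1, a polynomial-time algorithm samples signs $\chi_e\in\{\pm1\}$ such that
$$\mathbb E\Big\langle\sum_e\chi_eu_e,\ \vartheta\Big\rangle^2\le40\|\vartheta\|^2\quad\text{for every }\vartheta.\tag{15}$$
Multiplying all signs by one independent uniform sign ensures that $\mathbb E\chi_e=0$.

Choose $J=O(\ell)$ with $4^J\ge m$. First round each $r_e$ to an adjacent multiple of $2^{-J}$, independently and without bias. The variance of a coordinate is at most $\min\{r_e,4^{-J}\}$. This step therefore contributes at most $2\sum_er_e\alpha_e^2+2\beta^2\|\psi\|^2$ to the variance in the lemma.

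Next, for $j=J,\dots,1$, call a coordinate *active* if it is an odd multiple of $2^{-j}$. Apply (15) to the vectors $u_e=(\mathbf e_e,\ v_e/\beta)/\sqrt2$ of the active coordinates, where $\mathbf e_e$ is a standard basis vector. Add $2^{-j}\chi_e$ to each active coordinate. All coordinates stay in $[0,1]$, form martingales, and end in $\{0,1\}$.

The conditional variance contributed by round $j$ is at most
$$80\cdot4^{-j}\Big(\sum_{e\text{ active}}\alpha_e^2+\beta^2\|\psi\|^2\Big).$$
An active coordinate is at least $2^{-j}$, so by Markov's inequality $e$ is active with probability at most $2^jr_e$. Taking expectations and summing over $j$ proves the lemma. ∎

### D. Proof of Lemma 4

We first record a level-one inequality. Let $\Phi(z)$ be the expectation, under weights $z$, of a function of the sample graph with values in $[0,H]$. Then
$$\sum_{f:\,z_f\le1/2}\frac{z_f(\partial_f\Phi)^2}{\Phi+|\partial_f\Phi|}\le8\Phi\ln\frac H\Phi.\tag{16}$$
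To see this, tilt the product measure by the function. The tilted measure has relative entropy at most $\ln(H/\Phi)$, and under it $f$ is live with probability $z_f+z_f(1-z_f)\partial_f\Phi/\Phi$. Relative entropy from a product measure is at least the sum of the marginal relative entropies. The relative entropy between Bernoulli laws with means $a$ and $b$ is at least $(a-b)^2/(2\max\{a,b\})$. Together these give (16).

Now round the edges of $E_0$ one at a time, in uniformly random order, and let $z$ denote the current weights. Every multilinear function of $z$ is a martingale. We monitor the functions
$$I_z(S),\qquad I_z(u)\ \ (u\in V),\qquad \Phi_e(z)=\Delta_e(z)+I(u)/\kappa\ \ (e=(u,v)\in E).$$
Here $\Delta_e(z)=I_z(\{u,v\})-I_z(u)$, while $I(u)$ keeps its original value. Each monitored function has the form required by (16) with $H=2n$, and starts at a value of at least $1/n$. Stop as soon as one of them leaves the interval from half to twice its initial value.

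Before stopping, let $f=(a,b)\in E_0$ be unrounded, and let $S'$ be any seed set. Lemma 1(a) and (c), applied to the current network, give
$$0\le\partial_fI_z(S')\le2I_z(S')\frac{\Delta_f(z)}{I_z(a)}\le8I_z(S')\Big(\frac{\Delta_f}{I(a)}+\frac1\kappa\Big)\le\frac{8\rho_f}{\kappa}I_z(S').\tag{17}$$
Also, $I_z(u)\le I_z(\{u,v\})\le2\kappa\Phi_e(z)$. Applying (17) to $S$, to single nodes and to the pairs $\{u,v\}$ shows that every monitored function $\Phi$ satisfies
$$|\partial_f\Phi|\le16\rho_f\Phi.$$

Each increment of $\Phi$ is therefore $O(\eta_0)\Phi(w)$. When $r$ edges remain unrounded, (16) bounds its conditional variance by
$$\frac{\eta_0}r\sum_{f\text{ unrounded}}\frac{w_f(\partial_f\Phi)^2}{\rho_f}=O\Big(\frac{\eta_0\ell}r\Big)\Phi(w)^2.\tag{18}$$
The total conditional variance is thus $O(\eta_0\ell^2)\Phi(w)^2$.

Freedman's inequality [22] states that a martingale with increments bounded by $A$ and total conditional variance at most $U$ deviates by $\gamma$ with probability at most $2\exp(-\gamma^2/(2U+2A\gamma/3))$. Apply it to each stopped martingale with $\gamma=\Phi(w)/2$. There are $O(n^2)$ of them, so for small $c$ the probability of stopping is at most $n^{-4}$. That event contributes at most $n^{-2}\le I^2/\kappa$ to $\operatorname{Var}I_z(S)$.

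It remains to bound the variance of the stopped martingale $I_z(S)$. By (18), it is $O(I^2)$. Alternatively, for this function (17) bounds the left side of (18) by
$$\frac{16\eta_0I}{r\kappa}\sum_{f\in E}z_f\,\partial_fI_z(S).$$
The last sum is nonnegative and multilinear in $z$. In the unstopped process its expectation is constant, and is at most $L(S)I$ by Lemma 1(d). Summing over $r$ gives the bound $O(\eta_0\ell L(S)/\kappa)I^2$, and $\eta_0\ell\le1$. ∎

### E. Proof of Theorem 1

Each of $x_e$ and $y_e$ is nonzero with probability at most $w_e\rho_e/\eta$. The size bound follows from (2).

Put $\xi=x-w$. For a set $A$ of light edges, let $\partial_AI$ be the mixed derivative of $I(S)$ at $w$. Let $\xi^A$ and $\sigma^A$ denote products over $A$. Expanding (4) by multilinearity gives
$$\hat I(S)-I=\sum_{|A|\ge2}(1-|A|)\,\partial_AI\,\xi^A+\sum_e(y_e-w_e)(\partial_eI_x-\partial_eI)+\sum_e(y_e-w_e)\,\partial_eI.\tag{19}$$
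The $\xi_e$ are independent and centered, and $y$ is independent of $x$ with mean $w$. All three terms therefore have mean zero.

**Higher-order terms.** The monomials $\xi^A$ are orthogonal, and $\mathbb E\xi_e^2\le\eta\sigma_e$. Given $x$, Lemma 3 with $\psi=0$ bounds the second moment of the middle term of (19) by
$$O(\eta)\sum_{e\text{ light}}\sigma_e(\partial_eI_x-\partial_eI)^2.$$
Hence each of the first two terms has second moment
$$O(1)\sum_{|A|\ge2}|A|^2\eta^{|A|}\sigma^A(\partial_AI)^2.\tag{20}$$

Every light edge lies in $E_0$, and in Lemma 4 it has $\operatorname{Var}z_e\ge\eta_0\sigma_e/2$. The same orthogonal expansion gives
$$\sum_{|A|\ge1}(\eta_0/2)^{|A|}\sigma^A(\partial_AI)^2\le\operatorname{Var}I_z(S).$$
Since $2\eta/\eta_0\le1/2$, we have $k^2(2\eta/\eta_0)^k=O(\eta^2/\eta_0^2)$ for all $k\ge2$. By Lemma 4, (20) is at most
$$O(\ell^6\eta^2)\min\{1,L(S)/\kappa\}\,I^2.$$

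**First-order term.** For light edges, $\partial_eI=G_e/(1-w_e)$ and $w_e\le1/2$. By (3), the vectors $v_e$ of Algorithm 1 have squared norm $O(\ell\eta^2/\kappa)$. For either decomposition in Lemma 2, Lemma 3 bounds the variance of the last term of (19) by
$$O\Big(\eta\sum_e\sigma_e\alpha_e^2+\frac{\ell\eta^2}{\kappa}\|\psi\|^2\Big).$$
Since $\eta\ge1/n$, decomposition (a) gives $O(\ell^2\eta^2L(S)/\kappa)I^2$. Decomposition (b) with $\lambda=(\kappa/\eta)^{2/3}$ gives $O(\ell^4\eta^{4/3}\kappa^{-1/3})I^2$. Adding the higher-order bound proves the theorem. ∎

### F. Proof of Theorem 2

**Parameters.** For a small absolute constant $c'$, take
$$\eta=c'\ell^{-5}\epsilon^{3/2}\kappa^{1/4}\ \text{ in (a)},\qquad \eta=c'\ell^{-3}\epsilon\sqrt{\kappa/L}\ \text{ in (b)}.$$
As $\kappa\le\epsilon^{-2}$, both choices satisfy $\eta\le\eta_0/4$, and the first satisfies $\eta\le c'\ell^{-5}\epsilon$.

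If $\eta<1/n$, store the whole network, that is, take $x=y=w$. It has fewer than $n\kappa/\eta$ edges. Otherwise, apply Theorem 1 with the inequalities of Chebyshev and Markov. With probability at least $0.9$, the error is at most $\epsilon I/2$ and there are $O(n\kappa\ell/\eta)$ entries. A sketch that exceeds this size is discarded and counted as a failure.

The derivatives of (4) in the stored weights are polynomially bounded in $n$. Thus $O(\log(n/\epsilon))$ bits per entry keep the truncation error below $\epsilon/4$.

**Queries.** Draw a sample graph $g$ with weights $x$, and let $X(g)$ be the number of nodes reached from $S$. The variable
$$X(g)+\sum_e(y_e-x_e)\big(X(g+e)-X(g-e)\big)$$
has mean $\hat I(S)$ and absolute value at most $n^3$. An average of polynomially many draws is within $\epsilon/4$ of its mean with probability $0.99$. Since $I\ge1$, the three errors total at most $\epsilon I$.

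**Construction.** The quantities $I(u)$, $\Delta_e$, $N_B$ and $\nu(Q_{e,B})$ are integrals of bounded functions of a single reverse search. So are the integrals in the inner products $\langle b_e,b_f\rangle$. Polynomially many searches estimate all of them to any fixed inverse-polynomial accuracy, with probability $0.99$.

All denominators are at least inverse-polynomial. We can therefore apply the retention threshold up to a factor of 2, and overestimate each $\rho_e$ by a factor of at most 2. These changes affect only the constants in the analysis.

The walk in Lemma 3 needs only the Gram matrix $\mathbf K$ of the active vectors $u_e$, which satisfies $\mathbf K\succeq\frac12\mathrm{Id}$. Inequality (15) is equivalent to $\mathbb E\chi\chi^{\mathsf T}\preceq40\mathbf K^{-1}$. Our estimates give a symmetric $\tilde{\mathbf K}$ within $1/4$ of $\mathbf K$ in operator norm, so $\frac12\mathbf K\preceq\tilde{\mathbf K}\preceq\frac32\mathbf K$. Running the walk on vectors with Gram matrix $\frac23\tilde{\mathbf K}$ gives (15) with the constant 120.

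One copy of the sketch thus answers a fixed query correctly with probability at least $2/3$. The median of $O(\log(2/\delta))$ independent copies has failure probability at most $\delta$. ∎

### G. Proof of Theorem 3

Let $\zeta=10^{-3}$. By keeping a constant number of independent copies, we may assume that each query fails with probability at most $\zeta/4$. Let $K$ bound the number of bits of this enlarged sketch.

**The networks.** Below we fix a small constant $c_1$ and a large constant $s_0$. Put
$$k=\max\{1,\lfloor c_2\kappa_0\rfloor\},\qquad s=\Big\lfloor\frac{c_1}{\epsilon\sqrt k}\Big\rfloor,\qquad N=ks.$$
Since $\kappa_0\le\epsilon^{-2}$, we can choose the constants $c_2\le1$ and $\epsilon_0$ so that $s\ge s_0$. Then $N=\Theta(\sqrt{\kappa_0}/\epsilon)$ and $N\le n/3$.

Take $r=\lfloor n/(3N)\rfloor$ disjoint components, and leave the other nodes isolated. Each component has $N$ right nodes and $N$ pairs of left nodes $(i,+1),(i,-1)$. The pairs form $k$ groups of size $s$. For each pair $i$ and right node $v$ of the component, draw an independent uniform sign $\chi_{iv}$, and add an edge of weight $1/s$ from $(i,\chi_{iv})$ to $v$.

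Every cascade ends after one round, and each right node has incoming weight $k\le\kappa_0$. For $k=1$, this is a weighted cascade network.

**The queries.** Choose uniformly a component, a group in it, and sign vectors $a\in\{\pm1\}^s$ and $b\in\{\pm1\}^N$. Let $X$ contain the node $(i,a_i)$ for each pair $i$ in the group. Put $z_v=\sum_ia_i\chi_{iv}$, summed over the group. The set $X$ activates $v$ with probability
$$\varphi(z_v)=1-(1-1/s)^{(s+z_v)/2}=\varphi(0)+\gamma z_v/s+O(z_v^2/s^2),$$
where $\gamma=\Theta(1)$ depends only on $s$.

Query the sets $S^\pm=X\cup\{v:b_v=\mp1\}$. Both have influence at most $3N$, and
$$I(S^+)-I(S^-)=|S^+|-|S^-|+\varphi(0)\sum_vb_v+\gamma\sqrt k\,Z+\mathcal E,\qquad Z=\frac{\sum_vb_vz_v}{\sqrt{sN}}.$$
Since the $b_v$ are independent signs and $\mathbb Ez_v^4\le3s^2$, the remainder satisfies $\mathbb E\mathcal E^2=O(N/s^2)=O(k/s)$.

Substitute the two answers, drop $\mathcal E$, and solve for $Z$ to get an estimate $\hat Z$. If both answers are correct, they contribute an error of $O(\epsilon N/\sqrt k)=O(c_1)$. The remainder contributes an error with second moment $O(1/s_0)$. For suitable $c_1$ and $s_0$, we therefore have $|\hat Z-Z|\le\zeta$ with probability at least $1-\zeta$.

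The variable $Z$ is a normalized sum of independent signs. Hence $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$, which imply $\mathbb E|Z|\ge1/\sqrt3$. It follows that
$$\mathbb E[\operatorname{sgn}(\hat Z)\,Z]\ge\frac1{\sqrt3}-2\zeta-2\sqrt\zeta\ge\frac12.\tag{21}$$

**Counting.** Fix the coins of the construction and of the query algorithm so that (21) still holds. For each possible stored string, $\operatorname{sgn}(\hat Z)$ is now a fixed function of the component, the group, $a$ and $b$. The average of $\operatorname{sgn}(\hat Z)Z$ over these four choices is a linear form in $\chi$.

The functions $a_ib_v$ are orthonormal. Applying Bessel's inequality in each of the $rk$ groups, the coefficient vector of this form has squared norm at most
$$\frac{rk}{(rk)^2\,sN}=\frac1{rN^2}.$$
There are fewer than $2^{K+1}$ strings. By the subgaussian maximal inequality, the expected maximum of the corresponding forms is at most $\sqrt{2(K+1)\ln2/(rN^2)}$. Comparing with (21) gives
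$$K=\Omega(rN^2)=\Omega(nN)=\Omega(n\sqrt{\kappa_0}/\epsilon).\qquad∎$$
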